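\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nb}{\bar n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\SI}{\operatorname{SI}}
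\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{The Hard-Core Model on Spectral Expanders:\\ An Asymptotically Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the computational threshold of the hard-core model on $\Delta$-regular graphs whose nontrivial adjacency eigenvalues lie in $[-\sigma,\sigma]$, in the range $\sqrt\Delta\ll\sigma\ll\Delta$. The threshold fugacity is
\[
\lambda=(1+o(1))\,\frac{\e}{\sigma}.
\]
Below it there is an FPRAS and an efficient approximate sampler. Above it there is no FPRAS unless $\mathbf{NP}=\mathbf{RP}$.

The algorithm needs only $\sigma\ll\Delta$, and it goes a factor $\e$ past the least-eigenvalue criterion of Chen, Chen, Chen, Yin, and Zhang. We show that after a small fraction of a random independent set is revealed, the large nontrivial eigenvalues of the remaining graph are confined to a small set of vertices. The tree recursion controls that set, and a Bochner identity controls the rest.

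For hardness, we use the instability of the tree recursion to insulate an arbitrary instance from an expander that surrounds it. This also works for nearly Ramanujan graphs: for large $\Delta$ and $\sigma=2\sqrt\Delta+2$, approximate counting is NP-hard for $(\e+o(1))/\sqrt\Delta\le\lambda\le1$. Thus the all-fugacity spectral certificate of Narang and Perkins for bipartite graphs has no counterpart for general graphs.
\end{abstract}

\newpage

\section{Introduction}

The hard-core model on a graph $G$ at fugacity $\lambda>0$ is the following distribution on the family $\I(G)$ of independent sets:
\[
\mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda):=\sum_{I\in\I(G)}\lambda^{|I|}.
\]
An \emph{FPRAS} for the partition function $Z_G(\lambda)$ returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$. An \emph{efficient approximate sampler} returns an independent set whose law is within total variation distance $\varepsilon$ of $\mu_{G,\lambda}$. Both must run in time polynomial in $|V(G)|$ and $1/\varepsilon$. All other parameters are treated as fixed.

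If one knows only that $G$ has maximum degree $\Delta$, the complexity of these tasks changes at the tree uniqueness threshold
\[
\lambda_c(\Delta):=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\sim\frac{\e}{\Delta}.
\]
Efficient algorithms exist below it \cite{Weitz}, and none exist above it unless $\mathbf{NP}=\mathbf{RP}$ \cite{Sly,SlySun,GSV}.

Spectral information allows one to go further. Chen, Chen, Chen, Yin, and Zhang \cite{CCCYZ} proved that Glauber dynamics mixes rapidly when the least adjacency eigenvalue is at least $-\sigma$ and $\lambda<1/(\sigma-1)$; see \cite{GJMMPS} for a second proof. A regular bipartite graph has the eigenvalue $-\Delta$. Narang and Perkins \cite{NP} cancelled this eigenvalue by a quadratic localization and combined the result with polymer models. They obtained algorithms at every fugacity when $\Delta$ is large and the second singular value is at most $c(\Delta^2/\log(\e\Delta))^{1/3}$. Their motivation was that a spectral hypothesis can be checked on the instance at hand, whereas a with-high-probability guarantee for random graphs says nothing about a given instance.

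We ask how far such a certificate can reach when the graph is not bipartite. There is a wide range of possible answers. On a random $\Delta$-regular graph the criterion of \cite{CCCYZ} stops near $\lambda=1/(2\sqrt\Delta)$, while sampling is now known to be possible with high probability up to the reconstruction threshold \cite{Anneal}, which exceeds $1$. The instances in the known reductions, on the other hand, are assembled from weakly connected bipartite gadgets and are far from expanding.

Let $A$ be the adjacency matrix of an $n$-vertex graph $G$, let $J$ be the all-ones matrix, and put
\begin{equation}
\cG_\Delta^\sigma:=\Bigl\{G\text{ simple and $\Delta$-regular}:\ \bigl\|A-\tfrac{\Delta}{n}J\bigr\|\le\sigma\Bigr\},
\end{equation}
where $\|\cdot\|$ is the Euclidean operator norm. We prove that on this class the computational threshold is asymptotically the tree threshold, with the degree replaced by $\sigma$.

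\begin{theorem}\label{thm:threshold}
For every $\delta\in(0,1)$ there is $C>0$ such that the following holds whenever $C\sqrt\Delta\le\sigma\le\Delta/C$.
\begin{enumerate}[(i)]
\item If $\lambda\le(1-\delta)\e/\sigma$, there is an FPRAS for $Z_G(\lambda)$ and an efficient approximate sampler for $\mu_{G,\lambda}$ on $\cG_\Delta^\sigma$.
\item If $\lambda\ge(1+\delta)\e/\sigma$, there is no FPRAS for $Z_G(\lambda)$ on $\cG_\Delta^\sigma$ unless $\mathbf{NP}=\mathbf{RP}$.
\end{enumerate}
\end{theorem}

Each half extends to smaller $\sigma$. The algorithm needs no lower bound on $\sigma$.

\begin{theorem}\label{thm:alg}
For every $\delta\in(0,1)$ there is $C>0$ such that, if $0<\sigma\le\Delta/C$ and
\begin{equation}\label{eq:alg-range}
\lambda\le(1-\delta)\frac{\e}{\sigma},
\end{equation}
then there is an FPRAS for $Z_G(\lambda)$ and an efficient approximate sampler for $\mu_{G,\lambda}$ on $\cG_\Delta^\sigma$.
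\end{theorem}

The hardness result comes within an additive constant of the Ramanujan bound, and it excludes even exponentially large approximation factors. Put
\[
\sigma_*:=\tfrac12\bigl(\sigma+\sqrt{\sigma^2-4\Delta}\bigr)\in[\sigma/2,\sigma].
\]

\begin{theorem}\label{thm:hard}
For every $\delta\in(0,1)$ there is $C>0$ such that the following holds. Let $2\sqrt\Delta+2\le\sigma\le\Delta/C$ and
\begin{equation}\label{eq:hard-range}
\lambda\ge(1+\delta)\frac{\e}{\sigma_*},
\end{equation}
and suppose that $\lambda\le1$ or $\sigma\ge3\sqrt\Delta$. Then there is $c>0$ such that, unless $\mathbf{NP}=\mathbf{RP}$, no randomized polynomial-time algorithm approximates $Z_G(\lambda)$ within a factor $\e^{c|V(G)|}$ on $\cG_\Delta^\sigma$.
\end{theorem}

For $\sigma=2\sqrt\Delta+2$, the class contains almost all large $\Delta$-regular graphs \cite{Friedman}. Theorem~\ref{thm:alg} raises the certified range of fugacities for these graphs to $(\e/2-o(1))/\sqrt\Delta$. Theorem~\ref{thm:hard} shows that membership in this class cannot certify an efficient algorithm between $(\e+o(1))/\sqrt\Delta$ and $1$, although almost all members are easy there. We do not determine the leading constant when $\sigma=\Theta(\sqrt\Delta)$, where our two bounds differ by a factor of at most $2+o(1)$. We make no claim when $\sigma$ is comparable to $\Delta$.

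\subsection{Localizing the Spectrum Below the Threshold}

Two known arguments each cover part of the problem. The Bochner identity \cite{BCDP,KKO,GJMMPS} is not harmed by the positive semidefinite matrix $\frac\Delta nJ$, but it stops at $1/\sigma$. Weitz's recursion, weighted by a Perron vector as in work of Hayes \cite{Hayes} and Efthymiou \cite{Efthymiou}, gains the factor $\e$, but it sees the largest eigenvalue. In an expander it therefore applies only to sets of density $o(\sigma/\Delta)$.

We show that each argument can be used where it works. Following the field dynamics of \cite{CFYZ,ChenEldan}, reveal each occupied vertex with a small probability and delete the closed neighborhoods of the revealed vertices. Our main structural result, Proposition~\ref{prop:structure}, says that the remaining vertex set $F$ typically has a subset $U$ of density $o(\sigma/\Delta)$ outside of which the restriction of $A-\frac\Delta nJ$ to $F$ has norm $o(\sigma)$. The recursion gives a spectral gap on $U$, and the Bochner identity extends it to $F$.

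A gap after typical revelations does not exclude several phases separated by atypical states. To rule this out we prove a second estimate, valid on every induced subgraph. It gives a spectral gap that is exponentially small, but much larger than the failure probability in Proposition~\ref{prop:structure}. The two estimates combine into a weak Poincar\'e inequality, which is enough for simulated annealing, as observed by Huang, Mohanty, Rajaraman, and Wu \cite{HMRW}.

\subsection{Screening a Hard Instance Above the Threshold}

An expander has room for a small subgraph $H$ of degree about $\sigma_*$. The difficulty is that regularity gives each vertex of $H$ nearly $\Delta$ further neighbors. Ordinarily these would block the vertex most of the time, pushing its effective fugacity far below the hard range.

We arrange for those neighbors to be almost never occupied. Since $\lambda>\lambda_c(\Delta)$, the fixed point of the tree recursion is repelling. A few triangles at the bottom of a deep tree move the recursion off this point, and the root ends up nearly always empty. We attach such trees to $H$ and splice their leaves into a random regular graph. Repelling fixed points were used to implement activities in \cite{BGGS}, and subgraphs were planted in nearly Ramanujan graphs in \cite{AGS,MM}. Here the graph must remain regular and expanding while its partition function is kept under control.

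\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects the spectral and Markov chain tools and the results we quote. Theorem~\ref{thm:alg} is proved in Section~\ref{sec:alg} and Theorem~\ref{thm:hard} in Section~\ref{sec:hard}. Subsection~\ref{sec:combine} deduces Theorem~\ref{thm:threshold}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spectral graph theory}

For $G\in\cG_\Delta^\sigma$ with vertex set $V$ of size $n$, write
\[
A_\perp:=A-\tfrac\Delta nJ,\qquad L:=\log(\Delta/\sigma),\qquad \nb:=n/\Delta .
\]
We write $A[W,W']$ for a submatrix and $A[W]:=A[W,W]$, padded with zeros when convenient. The closed neighborhood of $W$ is $N[W]$. For a vector $x$ we put $x(W):=\sum_{v\in W}x_v$.

Since $n\Delta=\Tr A^2\le\Delta^2+n\sigma^2$, we have $\sigma^2\ge\Delta/2$ once $n\ge2\Delta$. Equivalently $\sigma\ge\e^L/2$, so $\sigma$ is large whenever $L$ is.

\begin{lemma}\label{lem:mixing}
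If $\sigma\ge1$ and $x\in[0,t]^V$, then
\[
\sum_{v\in V}\bigl(x(N[v])-x(V)/\nb\bigr)^2\le4\sigma^2t\,x(V).
\]
\end{lemma}

\begin{proof}
The left side is $\|(A_\perp+\Id)x\|^2$, and $\|x\|^2\le t\,x(V)$.
\end{proof}

\subsection{Glauber dynamics and the Bochner identity}

Let $\nu$ be a probability measure whose support is a downward-closed family of subsets of a finite set. For $S$ in the support and distinct $u,v\notin S$, put
\[
r_v(S):=\frac{\nu(S+v)}{\nu(S)},\qquad r_{uv}(S):=\frac{\nu(S+u+v)}{\nu(S)},\qquad D_vf(S):=f(S+v)-f(S).
\]
In all other cases $r_v$ and $r_{uv}$ are zero. The Glauber dynamics on the coordinates in $W$ has generator and Dirichlet form
\begin{align*}
\cL_Wf(S)&:=\sum_{v\in W}r_v(S)D_vf(S)-\sum_{v\in W\cap S}D_vf(S-v),\\
\cE_W(f)&:=\E\sum_{v\in W}r_v(D_vf)^2=\E\sum_{v\in W\cap S}\bigl(f(S)-f(S-v)\bigr)^2 .
\end{align*}
When $W$ is the whole ground set we write $\cL$ and $\cE$, or $\cE_\nu$. The spectral gap $\gap(\nu)$ is the largest $\gamma$ with $\gamma\Var f\le\cE(f)$ for all $f$. Equivalently, it is the largest $\gamma$ with $\gamma\cE(f)\le\E(\cL f)^2$ for all $f$.

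\begin{lemma}[Bochner identity; see \cite{BCDP,KKO,GJMMPS}]\label{lem:bochner}
For all $W$ and $f$,
\[
\E(\cL_Wf)^2=\cE_W(f)+\E\sum_{u,v\in W}\Bigl[(r_ur_v-r_{uv})D_uf\,D_vf+r_{uv}(D_uD_vf)^2\Bigr].
\]
\end{lemma}

\begin{proof}
Write $\cL_Wf=a-b$ as in its definition, and put $g_v=D_vf$ and $h_{uv}=D_uD_vf$. The identity $\E\sum_{v\in S}\psi(v,S-v)=\E\sum_vr_v\psi(v,S)$ gives
\[
\E ab=\E\sum_{u,v}r_{uv}g_v(g_u+h_{uv}),\qquad
\E b^2=\cE_W(f)+\E\sum_{u,v}r_{uv}(g_u+h_{uv})(g_v+h_{uv}).
\]
Combine these with $a^2=\sum_{u,v}r_ur_vg_ug_v$.
\end{proof}

For the hard-core model, $r_v\in\{0,\lambda\}$ and
\begin{equation}\label{eq:hc-bochner}
r_ur_v-r_{uv}=r_ur_v(A+\Id)_{uv}.
\end{equation}
In particular, $A\succeq-\varrho\,\Id$ implies $\gap(\mu_{G,\lambda})\ge1-\lambda\varrho$.

Let $p_v$ be the occupation probabilities of a hard-core measure $\mu$, and let $\Cov$ be the covariance matrix of the occupation indicators. The \emph{spectral independence constant} $\SI(\mu)$ is the least $K$ with $\Cov\preceq K\diag(p)$. It is the largest eigenvalue of the matrix
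\[
\Psi(v,w):=\mu(w\in I\mid v\in I)-p_w .
\]
Thus $\SI(\mu)\le n$. Testing the gap on linear functions gives $\SI(\mu)\le1/\gap(\mu)$.

\subsection{Thinning}

The next two lemmas are a form of the localization argument of \cite{CFYZ,ChenEldan,CCCYZ}. We include proofs because we need to allow exceptional pinnings.

Draw $I$ from $\mu=\mu_{G,\lambda}$, and keep each of its vertices independently with probability $\theta\in(0,1)$. Call the resulting set $S$ and its law $\nu$. Given $S$, the set $I\setminus S$ has law $\mu_S:=\mu_{G-N[S],(1-\theta)\lambda}$. Put $\vartheta:=\theta/(1-\theta)$.

\begin{lemma}\label{lem:thin}
Let $r_v$ and $\cL$ be the rates and generator of $\nu$.
\begin{enumerate}[(a)]
\item For every $\Phi$, we have $\E(\cL\Phi)^2\ge\E\bigl[(1-\vartheta\SI(\mu_S))\sum_vr_v(D_v\Phi)^2\bigr]$.
\item If $\Phi(S)=\E[f(I)\mid S]$, then $\sum_vr_v(D_v\Phi)^2\le\vartheta\SI(\mu_S)\Var(f\mid S)$.
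\item For every $f$, we have $\E\,\cE_{\mu_S}(f(S\cup\cdot))\le\cE_\mu(f)$.
\item $1/\gap(\nu)\le1+1/\gap(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ and $\Cov$ refer to $\mu_S$. Since $\nu(S)\propto(\theta\lambda)^{|S|}Z_{G-N[S]}((1-\theta)\lambda)$, we have $r_v=\vartheta p_v$ and
\[
(r_ur_v-r_{uv})_{u,v}=\vartheta^2(\diag(p)-\Cov)\succeq-\vartheta\SI(\mu_S)\diag(r).
\]
So (a) follows from Lemma~\ref{lem:bochner}. In (b), $D_v\Phi=\Cov(f,\one_{v\in I}\mid S)/p_v$, and Cauchy--Schwarz gives
\[
\sum_v\frac{\Cov(f,\one_{v\in I}\mid S)^2}{p_v}=\sup_{a}\frac{\Cov(f,a(I)\mid S)^2}{\sum_vp_va_v^2}\le\SI(\mu_S)\Var(f\mid S).
\]
Part (c) is immediate from the second formula for the Dirichlet form.

For (d), let $\bar\Phi(I)=\E[\Phi\mid I]$. The Efron--Stein inequality gives $\E\Var(\Phi\mid I)\le\cE_\nu(\Phi)$. For $v\in I$ we have $\bar\Phi(I)-\bar\Phi(I-v)=\E[\one_{v\in S}(\Phi(S)-\Phi(S-v))\mid I]$, so $\cE_\mu(\bar\Phi)\le\cE_\nu(\Phi)$. Now use $\Var\Phi=\E\Var(\Phi\mid I)+\Var\bar\Phi$.
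\end{proof}

\begin{lemma}\label{lem:SItogap}
Let $H$ have least eigenvalue at least $-\varrho$, let $\lambda\le3/\varrho$, and let $K\ge1$. Suppose that $\SI(\mu_{H',\lambda'})\le K$ for all induced subgraphs $H'$ and all $1/(3\varrho)\le\lambda'\le\lambda$. Then $\gap(\mu_{H,\lambda})\ge2^{-7K}$.
\end{lemma}

\begin{proof}
At fugacity at most $1/(2\varrho)$, every induced subgraph has gap at least $1/2$ by \eqref{eq:hc-bochner}. At a larger fugacity, thin with $\vartheta=1/(2K)$. Lemma~\ref{lem:thin}(a) gives $\gap(\nu)\ge1/2$, and then (b) gives $\Var f\le2\E\Var(f\mid S)$. By (c), the least gap over induced subgraphs therefore loses at most a factor $2$ when the fugacity is multiplied by $1+1/(2K)$. At most $6K$ such steps are needed.
\end{proof}

\subsection{Hardness, trees, and random regular graphs}

\begin{theorem}[Sly--Sun \cite{SlySun}]\label{thm:SS}
For $D\ge3$ and $\lambda>\lambda_c(D)$ there is $c>0$ such that, unless $\mathbf{NP}=\mathbf{RP}$, no randomized polynomial-time algorithm approximates $Z_H(\lambda)$ within a factor $\e^{c|V(H)|}$ on $D$-regular graphs $H$.
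\end{theorem}

The tree recursion is the decreasing map
\[
\phi(x):=\frac{\lambda(1-x)^{\Delta-1}}{1+\lambda(1-x)^{\Delta-1}} .
\]
Let $p$ be its fixed point. If $\lambda>\lambda_c(\Delta)$, then $|\phi'(p)|>1$ and $\phi\circ\phi$ has exactly three fixed points $p^-<p<p^+$ \cite{Kelly,MSW}. The \emph{free measure} on the $\Delta$-regular tree occupies the root with probability $\alpha_*:=p/(1+p)$, and occupies each child of an unoccupied vertex independently with probability $p$.

\begin{theorem}\label{thm:rrg}
Let $\Delta$ be sufficiently large and let $\lambda\le1$. Let $G_0$ be a uniformly random $\Delta$-regular graph on $n\to\infty$ vertices, and let $I\sim\mu_{G_0,\lambda}$.
\begin{enumerate}[(a)]
\item \textup{(Friedman \cite{Friedman})} With high probability $G_0\in\cG_\Delta^{2\sqrt\Delta}$.
\item \textup{(Bhatnagar--Sly--Tetali \cite{BST})} For each fixed radius, the law of $I$ on the ball around a uniformly random vertex converges in probability to its law under the free measure.
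\item \textup{(Martin \cite{Martin})} The free measure has non-reconstruction. Thus, if a boundary condition at depth $R$ of the $(\Delta-1)$-ary tree is drawn from the free measure, the resulting hard-core occupation probability of the root tends to $p$ in probability as $R\to\infty$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

The algorithms rest on the following inequality.

\begin{theorem}\label{thm:WPI}
For every $\delta\in(0,1)$ there are $L_0,K_0>0$ such that the following holds. If $L\ge L_0$, $n\ge n_0(\Delta,\delta)$, $G\in\cG_\Delta^\sigma$, and $\lambda$ satisfies \eqref{eq:alg-range}, then every $f:\I(G)\to[0,1]$ obeys
\begin{equation}\label{eq:WPI}
\Var_{\mu_{G,\lambda}}f\le K_0\,\cE(f)+\e^{-n/\Delta}.
\end{equation}
\end{theorem}

Throughout this section, $L$ is sufficiently large in terms of the fixed constants $\delta,\beta,\theta$, and $n$ is sufficiently large in terms of these and $\Delta$.

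\subsection{Graphs of small spectral radius}

We first treat graphs whose whole spectrum is small. The constant must not depend on the maximum degree, which can be as large as the square of the spectral radius. We use the square-root potential of \cite{SSSY} and Perron weights as in \cite{Hayes,Efthymiou}. An additional small power of the occupation probability handles vertices of high degree.

\begin{proposition}\label{prop:radius}
Let $0<\kappa<1/2$, let $H_0$ have spectral radius at most $\varrho$, and suppose that
\[
B:=\lambda(1+\lambda)^2(\varrho+1)\le(1-2\kappa)\e .
\]
Then $\SI(\mu_{H_0,\lambda})\le K:=1+4\kappa^{-3/2}$ and $\gap(\mu_{H_0,\lambda})\ge2^{-7K}$.
\end{proposition}

\begin{proof}
Take a Perron vector on each component to get $h>0$ with $h(N[v])\le(\varrho+1)h_v$ for all $v$. For an induced subgraph $H$ and $v\in H$, define
\[
q_v^H:=\frac{Z_{H-N[v]}}{Z_H},\qquad f_v^H:=\sqrt{h_v}\,(q_v^H)^{-\kappa/2},\qquad T(H,v):=\sum_{w\in H}|\Psi^H(v,w)|f_w^H .
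\]
The occupation probability of $v$ is $p_v^H=\lambda q_v^H$. Let $K_*$ be the maximum of $T(H,v)\sqrt{q_v^H/h_v}$ over the finitely many pairs $(H,v)$.

Fix such a pair and list the closed neighborhood of $v$ in $H$ as $u_1,\dots,u_k$. Put
\[
H_i:=H-\{u_1,\dots,u_{i-1}\},\qquad p_i:=p_{u_i}^{H_i},\qquad \pi_i:=Z_{H_i}/Z_H,\qquad y:=-\log q_v^H .
\]
Then $\pi_1=1$, $\pi_{i+1}=(1-p_i)\pi_i$, and $\pi_{k+1}=\e^{-y}$. Conditioning on the state of $u_i$ gives $p_w^{H_i}-p_w^{H_{i+1}}=\frac{p_i}{1-p_i}\Psi^{H_i}(u_i,w)$, where terms for absent vertices are zero. Summing over $i$,
\[
\Psi^H(v,w)=\one_{v=w}-\sum_{i=1}^k\frac{p_i}{1-p_i}\Psi^{H_i}(u_i,w).
\]
For $w\in H_i$ we have $q_w^{H_i}\le q_w^H/\pi_i$, so $f_w^H\le\pi_i^{-\kappa/2}f_w^{H_i}$. Also $1/(1-p_i)\le1+\lambda$ and $T(H_i,u_i)\le K_*\sqrt{\lambda h_{u_i}/p_i}$. Hence
\begin{equation}\label{eq:Trec}
T(H,v)\le f_v^H+K_*(1+\lambda)\sum_i\sqrt{\lambda h_{u_i}p_i\pi_i^{-\kappa}}
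\le f_v^H+K_*\Bigl(Bh_v\int_0^y\e^{\kappa s}\,ds\Bigr)^{1/2},
\end{equation}
by Cauchy--Schwarz and $p_i\le\log(\pi_i/\pi_{i+1})$.

First bound the integral by $y\e^{\kappa y}$. Since $y\e^{-(1-\kappa)y}\le1/(\e(1-\kappa))$, we obtain $K_*\le1+K_*\sqrt{1-\kappa}$, and so $K_*\le2/\kappa$. Next bound the integral by $\e^{\kappa y}/\kappa$. Then \eqref{eq:Trec} gives $T(H,v)\le Kf_v^H$ for every $v$, so $\Psi^H$ has spectral radius at most $K$. The hypothesis persists when $\lambda$ decreases, so Lemma~\ref{lem:SItogap} gives the gap.
\end{proof}

\subsection{The revealing process and a crude spectral gap}

Let $F_0\subseteq V$, let $\lambda\le3/\sigma$, and draw $I\sim\mu_{G[F_0],\lambda}$. Reveal each vertex of $I$ at an independent uniform time in $[0,1]$. Let $S_t$ be the set revealed by time $t$, and put $F_t:=F_0\setminus N[S_t]$. Given the history up to time $t$, the set $I\setminus S_t$ has law $\mu_{G[F_t],(1-t)\lambda}$. Hence $v$ is revealed at rate
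\[
\rho_t(v)=\frac{\mu_{G[F_t],(1-t)\lambda}(v\text{ is occupied})}{1-t}\le\lambda\le\frac3\sigma .
\]
Let $(W_t)$ be a predictable family of sets. Let $\xi$ count the vertices that lie in $W_t$ at the time $t$ when they are revealed, and let $a=\int\rho_t(W_t)\,dt$ be the compensator of $\xi$. The exponential martingale of a counting process gives
\begin{equation}\label{eq:expmart}
\E\bigl[z^{\xi}\e^{(1-z)a}\bigr]=1\qquad(z\ge0,\ 0^0=1).
\end{equation}

The next lemma shows that, on every induced subgraph, the occupied vertices are spread evenly up to an error of $O(\sqrt L\,\nb)$. For comparison, the typical size of $I$ on the whole graph is about $L\nb$.

\begin{lemma}\label{lem:coarse}
There is an absolute constant $C$ with the following property. Let $1/(4\sigma)\le\lambda\le3/\sigma$ and $W\subseteq F_0\subseteq V$, and let $y_*$ solve $y_*\e^{y_*}=\lambda|F_0|/\nb$. Then, with probability $1-O_\Delta(1/n)$,
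\[
\bigl||I\cap W|-\lambda\e^{-y_*}|W|\bigr|\le C\sqrt L\,\nb .
\]
\end{lemma}

\begin{proof}
Put $X_t=|W\cap F_t|$, $y_t=\rho_t(V)/\nb$, $\bar y=\int_0^1y_t\,dt$, and $s=\sigma\nb$. A vertex $v\in F_t$ is removed at rate $\rho_t(N[v])$. So $X_t-x_t$ is a martingale, where
\[
x_0=|W|,\qquad x_t'=-\sum_{v\in W\cap F_t}\rho_t(N[v]).
\]
Lemma~\ref{lem:mixing} and Cauchy--Schwarz give $|x_t'+y_tX_t|\le\sqrt{12sy_tX_t}$.

The martingale has at most $n$ jumps, each of size at most $\Delta+1$. The variable $|I|-\bar y\nb$ has second moment at most $n$. The variable $\lambda X_1-|I\cap W|$ equals $\cL_Wf$ for $f(I)=|I|$, so its second moment is $O_\Delta(n)$ by Lemma~\ref{lem:bochner}. By the inequalities of Doob and Chebyshev, with probability $1-O_\Delta(1/n)$,
\begin{equation}\label{eq:LLN}
\sup_t|X_t-x_t|\le s/2,\qquad \bigl||I|-\bar y\nb\bigr|\le\nb,\qquad \bigl|\lambda X_1-|I\cap W|\bigr|\le\nb .
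\end{equation}

On this event put $u_t=\sqrt{x_t+s}$. Then $s/2\le u_t^2-X_t\le3s/2$, which gives
\[
|u_t'+y_tu_t/2|\le2\sqrt s\,(y_t+\sqrt{y_t}).
\]
Integrate against $w_t=\exp(-\frac12\int_t^1y)$. We have $\int y_tw_t\,dt\le2$ and $\int\sqrt{y_t}\,w_t\,dt\le(\int y_tw_t^2\,dt)^{1/2}\le1$. Thus $|u_1-\e^{-\bar y/2}u_0|\le6\sqrt s$. Since $\lambda s\le3\nb$, this and \eqref{eq:LLN} give
\begin{equation}\label{eq:sqrt}
\sqrt{|I\cap W|/\nb}=\e^{-\bar y/2}\sqrt{\lambda|W|/\nb}+O(1).
\end{equation}

Apply \eqref{eq:sqrt} also with $F_0$ in place of $W$. This shows that
\[
\bigl(\sqrt{\bar y}-\sqrt{y_*}\bigr)+\bigl(\e^{-y_*/2}-\e^{-\bar y/2}\bigr)\sqrt{\lambda|F_0|/\nb}=O(1).
\]
The two summands have the same sign, so each is $O(1)$. We may therefore replace $\bar y$ by $y_*$ in \eqref{eq:sqrt}. Squaring finishes the proof, because $\lambda\e^{-y_*}|W|/\nb\le y_*\le L$.
\end{proof}

\begin{corollary}\label{cor:crude}
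For $1/(4\sigma)\le\lambda\le3/\sigma$ and an absolute constant $C$,
\[
\E_{\mu_{G,\lambda}}|I|\ge L\nb/2\qquad\text{and}\qquad\gap(\mu_{G,\lambda})\ge\exp(-C\sqrt L\,\nb).
\]
\end{corollary}

\begin{proof}
For $F_0=W=V$ we have $y_*\ge L-\log(4L)$, which gives the first bound.

On any induced subgraph, each vertex $v$ is occupied with probability at least $\lambda(1+\lambda)^{-\Delta-1}$. So the conclusion of Lemma~\ref{lem:coarse} also holds conditionally on $v\in I$. It follows that $|\sum_{w\in W}\Psi(v,w)|=O(\sqrt L\,\nb)$ for every $W$. Taking for $W$ the sets on which $\Psi(v,\cdot)$ is positive or negative gives $\SI=O(\sqrt L\,\nb)$. Now apply Lemma~\ref{lem:SItogap} with $\varrho=\sigma$.
\end{proof}

\subsection{The spectrum of the residual graph}

Run the revealing process with $F_0=V$. In this subsection, $c$ and $C$ denote positive constants that depend only on $\beta$ and $\theta$.

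\begin{proposition}\label{prop:structure}
Fix $\beta,\theta\in(0,1/4)$, and let $1/(2\sigma)\le\lambda\le3/\sigma$. With probability at least $1-\e^{-cL\nb}$, the set $F=F_{2\theta}$ has a subset $U$ with
\begin{equation}\label{eq:structure}
|U|\le3\beta\sigma\nb\qquad\text{and}\qquad\|A_\perp[F\setminus U,F]\|\le2\beta\sigma .
\end{equation}
\end{proposition}

We use the time interval $[0,\theta]$ to reduce the number of large singular values, and the interval $[\theta,2\theta]$ to confine the remaining singular vectors. Put $Y:=\theta L/8$.

Let $\xi$ be the number of vertices revealed in one of these two intervals, and let $a$ be its compensator. Since $\E|I|$ is the derivative of $\log Z_G$ in $\log\lambda$, Corollary~\ref{cor:crude} gives
\[
\E2^{-\xi}=\frac{Z_G((1-\theta/2)\lambda)}{Z_G(\lambda)}\le\e^{-2Y\nb}.
\]
By Cauchy--Schwarz and \eqref{eq:expmart} with $z=2$, we get $\E\e^{-a/2}\le\e^{-Y\nb}$. Hence, except with probability $2\e^{-Y\nb/2}$,
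\begin{equation}\label{eq:mass}
\int_0^\theta\rho_t(V)\,dt\ge Y\nb\qquad\text{and}\qquad\int_\theta^{2\theta}\rho_t(V)\,dt\ge Y\nb .
\end{equation}

\begin{lemma}\label{lem:rank}
With probability at least $1-\e^{-cL\nb}$, there is a set $U_1$ with $|U_1|\le\beta\sigma\nb$ such that $A[F_\theta\setminus U_1,F_\theta]$ has at most $\nb$ singular values larger than $\beta\sigma$.
\end{lemma}

\begin{proof}
Let $T$ be the first time at which $\int_0^T\rho_t(V)\,dt=Y\nb$, or $\theta$ if that is earlier. Put $\Lambda:=\int_0^T\rho_t\,dt\in[0,3/\sigma]^V$. By \eqref{eq:expmart} with $z=0$, for every fixed set $Q$ and every $x>0$,
\begin{equation}\label{eq:void}
\PP\bigl(Q\subseteq F_\theta,\ \Lambda(N[Q])\ge x\bigr)\le\e^{-x}.
\end{equation}
Set
\[
k:=\lceil L\rceil,\qquad b:=4+3\log(1/\beta),\qquad m:=\lfloor Y\nb/(8bL)\rfloor,\qquad \mathcal N:=\tfrac12\nb(\beta\sigma)^{2k}.
\]
Suppose that \eqref{eq:mass} holds, so that $\Lambda(V)=Y\nb$, and that no suitable $U_1$ exists. We will find many tuples of closed walks, each of which is unlikely by \eqref{eq:void}.

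\smallskip\noindent\emph{Exceptional vertices.}
Let $B$ be any set with $\Lambda(B)\le Y\nb/4$, and put $\Lambda':=\Lambda\one_{V\setminus B}$. Define
\[
U_0:=\{v:\Lambda'(N[v])\notin[Y/2,2Y]\},\qquad U_1:=U_0\cup\{v:|N[v]\cap U_0|>\sigma\}.
\]
Since $\Lambda'(V)/\nb\in[3Y/4,Y]$, Lemma~\ref{lem:mixing} gives $|U_0|\le192\sigma\nb/Y\le\sigma\nb/2$. The same lemma applied to $\one_{U_0}$ then gives $|U_1|\le17|U_0|\le\beta\sigma\nb$.

Call a closed walk $(v_1,\dots,v_{2k})$ \emph{admissible} if $v_i\notin U_1$ for every odd $i$. The number of admissible walks inside $F_\theta$ is the sum of the $2k$-th powers of the singular values of $A[F_\theta\setminus U_1,F_\theta]$. By our supposition it is at least $2\mathcal N$.

\smallskip\noindent\emph{Few admissible walks have light neighborhoods.}
Given a walk, let $B_i$ be the union of $N[v_j]$ over the indices $j\le i$ with $v_j\notin U_0$. Call the walk \emph{light} if $\Lambda'(B_{2k})<bL$. Call the index $i$ \emph{fresh} if $\Lambda'(B_i\setminus B_{i-1})\ge Y/4$. In a light admissible walk the index $1$ is fresh, and there are at most $j_0:=4bL/Y=32b/\theta$ fresh indices.

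Fix the set of fresh indices and choose the vertices in order. There are at most $n=\nb\Delta$ choices for $v_1$, and at most $\Delta=\e^L\sigma$ at each later fresh index. At an index $i$ that is not fresh, one of two things happens.
\begin{itemize}
\item We have $v_i\in U_0$. Then $i$ is even and $v_{i-1}\notin U_1$, which leaves at most $\sigma$ choices.
\item We have $\Lambda'(N[v_i]\cap B_{i-1})\ge Y/4$. The vector $\Lambda'\one_{B_{i-1}}$ has total mass less than $bL\le Y\nb/8$. So Lemma~\ref{lem:mixing} leaves at most $12\sigma bL(8/Y)^2\le C\sigma/L$ choices.
\end{itemize}
At least $k-j_0$ odd indices are not fresh, and only the second case can occur there. The number of light admissible walks is therefore at most
\[
4^k\,\nb\,(2\sigma)^{2k}\,\e^{j_0L}\,(C/L)^{k-j_0}\le\mathcal N,
\]
because the last factor is $\exp(-(1-o(1))L\log L)$.

\smallskip\noindent\emph{Counting tuples.}
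Thus at least $\mathcal N$ admissible walks in $F_\theta$ are not light. Choose one, take the first $i$ with $\Lambda'(B_i)\ge bL$, and replace $B$ by $B\cup B_i$. This increases $\Lambda(B)$ by at least $bL$ and at most $bL+2Y\le2bL$. Starting from $B=\varnothing$, we can do this $m$ times. We obtain at least $\mathcal N^m$ distinct $m$-tuples of closed walks whose joint vertex set $Q$ satisfies $Q\subseteq F_\theta$ and $\Lambda(N[Q])\ge bLm$.

The number of closed walks of length $2k$ in $G$ is at most $\Delta^{2k}+\sigma^{2k-2}n\Delta\le2\nb\,\e^{2L}\sigma^{2k}$. By \eqref{eq:void} and Markov's inequality, our supposition has probability at most
\[
\bigl(4\e^{2L}\beta^{-2k}\e^{-bL}\bigr)^m\le\e^{-Lm}.
\]
Since $m\ge c\nb$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Condition on the history up to time $\theta$, and suppose that $U_1$ is as in Lemma~\ref{lem:rank}. Let $\cV\subseteq\mathbb R^{F_\theta\setminus U_1}$ be spanned by the all-ones vector and the left singular vectors with singular value larger than $\beta\sigma$. Let $\Pi$ be the orthogonal projection onto $\cV$. Then $\dim\cV\le\nb+1$, and every $x$ supported on $F_\theta\setminus U_1$ satisfies
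\begin{equation}\label{eq:proj}
\|x^{\mathsf T}A_\perp[F_\theta\setminus U_1,F_\theta]\|\le\sigma\|\Pi x\|+\beta\sigma\|x\| .
\end{equation}
Put $\tau:=1/(\beta\sigma\nb)$ and $\beta':=\beta^2/24$.

\smallskip\noindent\emph{Flat weights are removed.}
Fix $\pi\in[0,\tau]^V$ with $\pi(V)\le1$. For $\theta<t\le2\theta$, let
\[
W_t:=\{w:\pi(N[w]\cap F_{t-})\ge\beta'/(2\nb)\}.
\]
Revealing a vertex of $W_t$ lowers $\pi(F_t)$ by at least $\beta'/(2\nb)$, so this happens at most $2\nb/\beta'$ times. As long as $\pi(F_{t-})\ge\beta'$, Lemma~\ref{lem:mixing} gives $|V\setminus W_t|\le C\sigma\nb$, and hence $\rho_t(V\setminus W_t)\le C\nb$. So if \eqref{eq:mass} holds and $\pi(F)\ge\beta'$, then $\int_\theta^{2\theta}\rho_t(W_t)\,dt\ge(Y-C)\nb$. By \eqref{eq:expmart} with $z=1/2$, this has probability at most $\e^{C\nb-Y\nb/2}$.

Apply this to $\pi_v=\min(x_v^2,\tau)$, where $x$ ranges over a $\beta'$-net of the unit ball of $\cV$. The net has at most $(3/\beta')^{\nb+1}$ points, and the map $x\mapsto\pi$ is $2$-Lipschitz from this ball to $\ell^1$. Outside an event of probability $\e^{-cL\nb}$, we therefore have $\sum_{v\in F}\min(x_v^2,\tau)\le3\beta'$ on the unit ball. By scaling,
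\begin{equation}\label{eq:flat}
\sum_{v\in F}\min(x_v^2,\tau)\le3\beta'(1+\|x\|^2)\qquad\text{for all }x\in\cV .
\end{equation}

\smallskip\noindent\emph{One small set carries what is left.}
Let $P$ be a positive semidefinite matrix of trace one with range in $\cV$. Average \eqref{eq:flat} over a centered Gaussian vector $x$ with covariance $P$. A standard normal $g$ has $\E\min(g^2,1)\ge1/2$, so
\[
\sum_{v\in F:\,P_{vv}\le\tau}P_{vv}\le12\beta' .
\]
At most $1/\tau$ diagonal entries of $P$ exceed $\tau$. Thus for every such $P$ there is $u\in[0,1]^V$ with $u(V)\le1/\tau$ and $\sum_{v\in F}(1-u_v)P_{vv}\le12\beta'$. By the minimax theorem, a single $u$ works for all $P$.

Let $U_2:=\{v:u_v\ge1/2\}$, so that $|U_2|\le2\beta\sigma\nb$. Taking $P=xx^{\mathsf T}$ shows that $\sum_{v\in F\setminus U_2}x_v^2\le24\beta'=\beta^2$ for every unit vector $x\in\cV$. By duality, $\|\Pi x\|\le\beta\|x\|$ for every $x$ supported on $F\setminus(U_1\cup U_2)$. In view of \eqref{eq:proj}, the set $U=F\cap(U_1\cup U_2)$ satisfies \eqref{eq:structure}.
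\end{proof}

\subsection{The weak Poincar\'e inequality}

Let $\gamma=\gamma(\delta)$ be the gap given by Proposition~\ref{prop:radius} for $\kappa=\delta/4$. Fix
\[
\beta:=\min\{\delta/10,\gamma/42\},\qquad\theta:=\gamma/10 .
\]

\begin{lemma}\label{lem:glue}
If $U\subseteq F$ satisfy \eqref{eq:structure} and $\lambda'\le(1-\delta)\e/\sigma$, then $\gap(\mu_{G[F],\lambda'})\ge\gamma/2$.
\end{lemma}

\begin{proof}
We have $\|A[U]\|\le\sigma+|U|/\nb\le(1+3\beta)\sigma$. As $\sigma$ is large, Proposition~\ref{prop:radius} applies with $\kappa=\delta/4$ to every induced subgraph of $G[U]$. Conditioning on the configuration outside $U$ gives $\E(\cL_Uf)^2\ge\gamma\,\cE_U(f)$.

Let $x_v=r_vD_vf$, so that $\E\|x\|^2=\lambda'\cE(f)$. Subtract the identities of Lemma~\ref{lem:bochner} for $W=F$ and $W=U$, use \eqref{eq:hc-bochner}, and drop nonnegative terms:
\[
\E(\cL f)^2-\E(\cL_Uf)^2\ge\cE_{F\setminus U}(f)+\E\,x^{\mathsf T}(A[F]-A[U])x .
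\]
By \eqref{eq:structure},
\[
A[F]-A[U]=\tfrac\Delta nJ[F]-\tfrac\Delta nJ[U]+A_\perp[F\setminus U,F]+A_\perp[U,F\setminus U]\succeq-7\beta\sigma\,\Id .
\]
Since $\lambda'\sigma\le3$, we conclude that $\E(\cL f)^2\ge(\gamma-21\beta)\cE(f)\ge\frac\gamma2\cE(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WPI}]
For $\lambda\le1/(2\sigma)$ the gap is at least $1/2$, so assume that $\lambda$ is larger. Let $\nu$ be the law of $S=S_{2\theta}$. This is a thinning with $\vartheta=2\theta/(1-2\theta)\le\gamma/4$. By Proposition~\ref{prop:structure} and Lemma~\ref{lem:glue}, outside an event of probability $q\le\e^{-cL\nb}$,
\begin{equation}\label{eq:goodS}
\gap(\mu_S)\ge\gamma/2\qquad\text{and hence}\qquad\vartheta\SI(\mu_S)\le1/2 .
\end{equation}
By Corollary~\ref{cor:crude} and Lemma~\ref{lem:thin}(d), we have $1/\gap(\nu)\le\e^{T}$ for some $T=O(\sqrt L\,\nb)$.

For any $\Phi$ with values in $[0,1]$, both $\sum_vr_v(D_v\Phi)^2$ and $\SI(\mu_S)$ are at most $n$. So Lemma~\ref{lem:thin}(a) gives
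\[
\E(\cL\Phi)^2\ge\tfrac12\cE_\nu(\Phi)-n^2q .
\]
Now take $\Phi=\E[f\mid S]$, and apply this inequality to $\Phi_t=\e^{t\cL}\Phi$, which also has values in $[0,1]$. Since $\frac{d}{dt}\cE_\nu(\Phi_t)=-2\E(\cL\Phi_t)^2$, we get $\cE_\nu(\Phi_t)\le\e^{-t}\cE_\nu(\Phi)+2n^2q$. Therefore
\[
\Var\Phi=2\int_0^T\cE_\nu(\Phi_t)\,dt+\Var\Phi_T\le2\cE_\nu(\Phi)+4Tn^2q+\e^T\cE_\nu(\Phi_T)\le3\cE_\nu(\Phi)+6n^2\e^Tq .
\]
Parts (b) and (c) of Lemma~\ref{lem:thin}, together with \eqref{eq:goodS}, give
\[
\cE_\nu(\Phi)\le\tfrac12\E\Var(f\mid S)+nq,\qquad\E\Var(f\mid S)\le\tfrac2\gamma\cE(f)+q .
\]
As $\Var f=\E\Var(f\mid S)+\Var\Phi$, we obtain $\Var f\le\frac5\gamma\cE(f)+12n^2\e^Tq$. Finally, $\e^Tq\le\exp((C\sqrt L-cL)\nb)$, so the last term is at most $\e^{-\nb}$ when $L$ and then $n$ are large.
\end{proof}

\subsection{The Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $n$ is below a suitable constant, or if $\varepsilon<\e^{-\nb/4}$, enumerate $\I(G)$. This takes time polynomial in $n$ and $1/\varepsilon$. Otherwise choose fugacities
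\[
\min\{\lambda,\varepsilon/(4n)\}=\lambda_0<\lambda_1<\dots<\lambda_\ell=\lambda,\qquad\lambda_{i+1}\le(1+1/n)\lambda_i,
\]
with $\ell=O(n\log(n/\varepsilon))$, and write $\mu_i=\mu_{G,\lambda_i}$.

\smallskip\noindent\emph{Sampling.}
Start from the empty set, whose law is within $\varepsilon/4$ of $\mu_0$. For $i=1,\dots,\ell$, run the Glauber dynamics of $\mu_i$ for time $t$. The density of $\mu_{i-1}$ with respect to $\mu_i$ takes values in $[0,\e]$, and so does its image under the semigroup. By \eqref{eq:WPI}, the variance of this density after time $t$ is at most $\e^2(\e^{-2t/K_0}+\e^{-\nb})$. Total variation errors add over the stages, so the final error is at most
\[
\varepsilon/4+2\ell\,\bigl(\e^{-2t/K_0}+\e^{-\nb}\bigr)^{1/2}\le\varepsilon/2
\]
for a suitable $t=O(\log(n/\varepsilon))$. Each stage consists of a Poisson number of heat-bath updates with mean $(1+\lambda_i)nt$. Stopping after $O(n^2\log^2(n/\varepsilon))$ updates in total adds an error of at most $\varepsilon/4$.

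\smallskip\noindent\emph{Counting.}
We have $1\le Z_G(\lambda_0)\le\e^{\varepsilon/4}$ and $Z_G(\lambda_{i-1})/Z_G(\lambda_i)=\E_{\mu_i}(\lambda_{i-1}/\lambda_i)^{|I|}$. The integrand lies in $[1/\e,1]$. By Hoeffding's inequality, polynomially many calls to the sampler estimate all $\ell$ ratios to relative error $\varepsilon/(8\ell)$, with probability at least $3/4$. The reciprocal of the product of these estimates approximates $Z_G(\lambda)$ to relative error $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

The hypotheses make $\Delta$, $\sigma$, and $\lambda\Delta$ as large as we wish in terms of $\delta$. Until Subsection~\ref{sec:large} we assume $\lambda\le1$. Let $s\ge\sqrt\Delta$ solve
\[
s+\Delta/s=\sigma-2,\qquad\text{and put}\qquad D:=\lfloor s\rfloor+1<\Delta .
\]
Then $s=\sigma_*-O(\sqrt\sigma)$. Since $\lambda_c(D)\sim\e/D$, condition \eqref{eq:hard-range} gives
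\begin{equation}\label{eq:above}
(1-\delta/10)\lambda>\lambda_c(D).
\end{equation}
We reduce from Theorem~\ref{thm:SS} with this degree $D$.

\subsection{The screening gadget}

Our gadgets are rooted graphs with dangling half-edges. We evaluate them by multiplying the fugacity of each vertex by $1-p$ for each of its half-edges, where $p$ is the fixed point of $\phi$. Lemma~\ref{lem:free-energy} will justify this rule.

The gadget $T_0$ consists of a root, $\Delta-1$ children, one edge joining two of the children, and enough half-edges to give each child degree $\Delta$. The gadget $T_{i+1}$ consists of a new root joined to the roots of $\Delta-1$ copies of $T_i$. If $x_i$ is the occupation probability of the root of $T_i$, then $x_{i+1}=\phi(x_i)$.

\begin{lemma}\label{lem:screen}
There is $j$ with $x_j\le\delta/(10\Delta)$.
\end{lemma}

\begin{proof}
An ordinary child in $T_0$ has fugacity $w:=\lambda(1-p)^{\Delta-1}=p/(1-p)$. If all children were ordinary, we would have $x_0=p$. The two adjacent children each have fugacity $w(1+w)$. So their partition function is $1+2w(1+w)$, which exceeds $(1+w)^2$. Hence $x_0<p$.

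The map $\phi\circ\phi$ is increasing and repelling at $p$. Therefore its iterates converge to $p^-$ from every point of $[0,p)$, and in particular $x_{2i}\to p^-$. Put $x=\delta/(20\Delta)$. Then $\phi(x)\ge\lambda/4$, and
\[
\phi(\lambda/4)\le\lambda\e^{-\lambda(\Delta-1)/4}\le x
\]
because $\lambda\Delta$ is large. Thus $\phi\circ\phi$ maps $[0,x]$ into itself, and $p^-\le x$.
\end{proof}

Fix such a $j$ and put $\hat\lambda:=\lambda(1-x_j)^{\Delta-D}$. By \eqref{eq:above}, $\hat\lambda>\lambda_c(D)$.

Let $H$ be a $D$-regular graph on $m$ vertices. By taking two copies we may assume that $m$ is even. Form $\cK$ by joining each vertex of $H$ to the roots of $\Delta-D$ private copies of $T_j$. Then $\cK$ has $O(m)$ vertices and an even number $2M=O(m)$ of half-edges. Here and below, implicit constants may depend on $\Delta,\sigma,\lambda,\delta$. For $\mathbf p\in[0,1/2]^{2M}$ define
\[
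\Xi(\mathbf p):=\prod_{i=1}^M\frac1{1-p_{2i-1}p_{2i}}\ \sum_{I\in\I(\cK)}\lambda^{|I|}\prod_{x\in\partial I}(1-p_x),
\]
where $\partial I$ is the set of half-edges at vertices of $I$. Summing over each copy of $T_j$ gives
\begin{equation}\label{eq:Xi}
\Xi_*:=\Xi(p,\dots,p)=C_*^{\,m}Z_H(\hat\lambda),
\end{equation}
with a constant $C_*\ge1$ that does not depend on $H$.

\subsection{Embedding in an expander}

Choose a small $\zeta>0$, then a large integer $R$, and then a small $\eta>0$ with $1/\eta$ an integer. Let $G_0$ be a uniformly random $\Delta$-regular graph on $n=m/\eta$ vertices. For an edge $f$, let $B_r(f)$ be the set of vertices within distance $r$ of its ends.

Choose oriented edges $f_1,\dots,f_M$ of $G_0$ in turn. Each is uniform among the edges $f$ for which $B_{R+1}(f)$ induces a tree and is disjoint from the earlier sets $B_{R+1}(f_i)$. Delete these edges, and attach half-edges $2i-1$ and $2i$ of $\cK$ to the two ends of $f_i$. The result is a simple $\Delta$-regular graph $G$ on $O(m/\eta)$ vertices.

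With high probability, at most $\eta n$ edges of $G_0$ fail the tree condition; otherwise we abort. At every step, all but an $O_R(\eta)$ fraction of the edges are then available. This has two consequences, given $G_0$, when $\eta$ is small.
\begin{enumerate}[(P1)]
\item The law of each $f_i$ is at most twice the uniform law.
\item The law of $(f_1,\dots,f_M)$ is at most $\e^{\zeta m}$ times the uniform law on sequences of distinct edges with orientations.
\end{enumerate}

\begin{lemma}\label{lem:spectrum}
With high probability $G\in\cG_\Delta^\sigma$.
\end{lemma}

\begin{proof}
Let $G_1$ be the subgraph of $G$ induced by $\cK$ and the sets $B_R(f_i)$. Let $d(v)$ be the distance from $H$ in $G_1$. A vertex outside $H$ has one neighbor with smaller $d$ and at most one with equal $d$. A vertex of $H$ has $D\le s+1$ neighbors in $H$. So $h_v=s^{-d(v)}$ satisfies $A_{G_1}h\le(s+1+\Delta/s)h$, and $G_1$ has spectral radius at most $\sigma-1$.

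Put $\omega_v=0$ on $\cK$. For $v\in V(G_0)$ at distance $r$ from the nearest end of a deleted edge, put $\omega_v=\frac\pi2\min(r/R,1)$. Given a unit vector $x\perp\one$ on $V(G)$, set $y_v=x_v\cos\omega_v$ and $z_v=x_v\sin\omega_v$. Then $\|y\|^2+\|z\|^2=1$ and
\[
|x^{\mathsf T}Ax-y^{\mathsf T}Ay-z^{\mathsf T}Az|=\Bigl|\sum_{u,v}A_{uv}x_ux_v\bigl(1-\cos(\omega_u-\omega_v)\bigr)\Bigr|\le\frac{2\Delta}{R^2}.
\]
The vector $y$ is supported on $G_1$, so $|y^{\mathsf T}Ay|\le(\sigma-1)\|y\|^2$. The graphs $G$ and $G_0$ agree on the support of $z$. Also $x-z$ is supported on $G_1$, so $\langle z,\one\rangle^2\le|V(G_1)|=O_R(\eta n)$. By Theorem~\ref{thm:rrg}(a),
\[
|z^{\mathsf T}Az|\le2\sqrt\Delta\,\|z\|^2+O_R(\eta).
\]
Altogether $|x^{\mathsf T}Ax|\le\sigma-1+2\Delta/R^2+O_R(\eta)\le\sigma$.
\end{proof}

\subsection{The partition function of the embedded instance}

Define
\[
\varphi(\alpha):=\alpha\log\frac\lambda\alpha+(\Delta-1)(1-\alpha)\log(1-\alpha)-\frac\Delta2(1-2\alpha)\log(1-2\alpha).
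\]
This function is strictly concave on $[0,1/2]$, and its maximum $\varphi_*$ is attained at $\alpha_*=p/(1+p)$. The derivative of $\varphi_*$ in $\log\lambda$ is $\alpha_*$, and the derivative of $\frac1n\log Z_{G_0}$ is the expected density of $I$. Integrating Theorem~\ref{thm:rrg}(b) over smaller fugacities therefore gives
\begin{equation}\label{eq:Z0}
\log Z_{G_0}(\lambda)=n\varphi_*+o(n)\qquad\text{with high probability.}
\end{equation}

\begin{lemma}\label{lem:free-energy}
If $m$ is sufficiently large, then with probability at least $0.9$,
\[
\log Z_G(\lambda)=n\varphi_*+\log\Xi_*+O(\zeta m),
\]
where the implicit constant does not depend on $\zeta$, $R$, or $\eta$.
\end{lemma}

\begin{proof}
\emph{Lower bound.}
Draw $I\sim\mu_{G_0,\lambda}$ and condition on its restriction to the complement of $\bigcup_iB_R(f_i)$. Deleting $f_i$ splits $B_R(f_i)$ into two trees, rooted at the ends of $f_i$. Let $p_{2i-1}$ and $p_{2i}$ be the occupation probabilities of these roots under the resulting boundary conditions. They are at most $1/2$ since $\lambda\le1$. Comparing the weight of the extensions of the outside configuration in $G$ and in $G_0$ gives
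\[
Z_G(\lambda)/Z_{G_0}(\lambda)=\E_I\,\Xi(\mathbf p).
\]
Each partial derivative of $\log\Xi$ is at most $3$ in absolute value. By Jensen's inequality,
\[
\log Z_G(\lambda)\ge\log Z_{G_0}(\lambda)+\log\Xi_*-3\sum_{x=1}^{2M}\E_I|p_x-p| .
\]
By (P1) and Theorem~\ref{thm:rrg}(b),(c), the last sum has expectation at most $\zeta m/100$ if $R$ is large in terms of $\zeta$ and $m$ is large. Markov's inequality and \eqref{eq:Z0} give the lower bound with probability at least $0.98$.

\smallskip\noindent\emph{Upper bound.}
We bound $\E Z_G(\lambda)$. The configuration model is simple with probability bounded away from zero. By this and (P2), at the cost of a factor $O(\e^{\zeta m})$ we may use the following model. The half-edges of $\cK$ are matched to a uniformly random sequence of $2M$ distinct half-edges among the $\Delta n$ half-edges on $V(G_0)$, and the remaining ones are paired uniformly. Pairing the chosen half-edges consecutively recovers the configuration model $G_0$.

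Fix a set $I_0\subseteq V(G_0)$ of size $\alpha n\le n/2$. Put $a=\alpha\Delta n$, $b=(1-\alpha)\Delta n$, and $t=(b-a)/2$. The probability that $I_0$ is independent in $G_0$ is
\[
P_0=\frac{b!}{2^t\,t!\,(\Delta n-1)!!}.
\]
So sets of this size contribute $n^{O(1)}\e^{n\varphi(\alpha)}$ to $\E Z_{G_0}(\lambda)$.

Suppose first that $|\alpha-\alpha_*|\le\zeta$. Let $I_1\in\I(\cK)$ and $\ell=|\partial I_1|$. We sum over the number $i$ of half-edges of $\cK$ that are matched to $I_0$. With $(x)_i$ denoting a falling factorial, the probability that $I_0\cup I_1$ is independent in $G$ is
\[
P_0\sum_i\binom{2M-\ell}{i}\frac{(a)_i\,t!}{2^i\,(t-M+i)!\,(\Delta n/2)_M}.
\]
If $\eta$ is small in terms of $\zeta$, the last fraction equals $\e^{O(\zeta m)}\alpha_*^{\,i}(1-2\alpha_*)^{M-i}$. Using $1-p=\frac{1-2\alpha_*}{1-\alpha_*}$ and $1-p^2=\frac{1-2\alpha_*}{(1-\alpha_*)^2}$, the probability becomes
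\[
\e^{O(\zeta m)}P_0\,(1-p^2)^{-M}(1-p)^{\ell}.
\]
Summing over $I_0$ and $I_1$, these sizes contribute at most $\e^{n\varphi_*+O(\zeta m)}\Xi_*$ to $\E Z_G(\lambda)$.

Now consider an independent set of $G$ whose part in $V(G_0)$ has density $\alpha$ with $|\alpha-\alpha_*|>\zeta$. Remove from it the vertices of $\cK$ and their neighbors. What remains is an independent set of $G_0$ whose density is at least $\zeta/2$ away from $\alpha_*$. The preimages of a given set have total weight at most $\e^{O(m)}$ times the weight of that set. So these sizes contribute at most $\exp(n\varphi_*-c(\zeta)n+O(m))$ for some $c(\zeta)>0$. For small $\eta$ this is at most $\e^{n\varphi_*}\le\e^{n\varphi_*}\Xi_*$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $\lambda\le1$]
Let $c_0$ be the constant of Theorem~\ref{thm:SS} for $D$ and $\hat\lambda$. Choose $\zeta$ so that the error in Lemma~\ref{lem:free-energy} is at most $c_0m/3$. The graph $G$ can be generated in randomized polynomial time, and its size is a constant multiple of $m$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:free-energy} and by \eqref{eq:Xi}, with probability at least $0.8$ we have $G\in\cG_\Delta^\sigma$ and
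\[
\bigl|\log Z_G(\lambda)-m(\varphi_*/\eta+\log C_*)-\log Z_H(\hat\lambda)\bigr|\le c_0m/3 .
\]
The coefficient of $m$ is a constant, and we need it only to constant precision. For small $c$, an approximation of $Z_G(\lambda)$ within $\e^{c|V(G)|}$ thus gives an approximation of $Z_H(\hat\lambda)$ within $\e^{c_0m}$. By Theorem~\ref{thm:SS}, this implies $\mathbf{NP}=\mathbf{RP}$.
\end{proof}

\subsection{Large fugacity}\label{sec:large}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $\lambda>1$ and $\sigma\ge3\sqrt\Delta$]
Here no screening is needed, because the hard instance can be made to outweigh the rest of the graph. There is $c_1>0$ such that it is NP-hard to estimate the independence number $\alpha(H_0)$ of a cubic graph $H_0$ within an additive $c_1|V(H_0)|$ \cite{AK}. Replace each vertex of $H_0$ by $t=\lceil4/c_1\rceil$ nonadjacent twins. This gives a $3t$-regular graph $H$ on $m$ vertices with
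\[
(1+\lambda)^{t\alpha(H_0)}\le Z_H(\lambda)\le2^{m/t}(1+\lambda)^{t\alpha(H_0)}.
\]
So it is NP-hard to estimate $\log Z_H(\lambda)$ within $\frac12c_1m\log(1+\lambda)$.

Let $a=\lceil\Delta^{1/4}\rceil$. By taking disjoint copies, assume that $2a$ divides $m$. Let $G_0$ be a random $(\Delta-a)$-regular graph on $n=(\Delta-3t)m/a$ vertices. Join $H$ to $G_0$ by a uniformly random bipartite graph with degrees $\Delta-3t$ and $a$. Call the resulting $\Delta$-regular graph $G$.

On vectors that are constant on each of the two parts, the eigenvalues of $G$ are $\Delta$ and $3t-a$. On the orthogonal complement, with high probability the two diagonal blocks have norms at most $3t$ and $2\sqrt\Delta$ \cite{Friedman}, and the off-diagonal block has norm at most $\sqrt\Delta+\sqrt a$ \cite{BDH}. The norm there is at most $(1+\sqrt2+o_\Delta(1))\sqrt\Delta$, so $G\in\cG_\Delta^\sigma$.

We have $Z_H\le Z_G\le Z_HZ_{G_0}$. By the standard first moment bound, with high probability $\alpha(G_0)\le3n\log\Delta/\Delta$. Then
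\[
\log Z_{G_0}(\lambda)=O\Bigl(\frac{n\log^2\Delta}{\Delta}\Bigr)\log(1+\lambda)=O\Bigl(\frac{\log^2\Delta}{\Delta^{1/4}}\Bigr)m\log(1+\lambda),
\]
with absolute implicit constants. For large $\Delta$ this is at most $\frac14c_1m\log(1+\lambda)$. Since $|V(G)|\le\Delta m$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part (i) is Theorem~\ref{thm:alg}. If $\sigma\ge C\sqrt\Delta$, then $\sigma_*\ge(1-2/C^2)\sigma$. For large $C$, the assumption $\lambda\ge(1+\delta)\e/\sigma$ therefore implies \eqref{eq:hard-range} with $\delta/2$ in place of $\delta$, and also $\sigma\ge\max\{3\sqrt\Delta,\,2\sqrt\Delta+2\}$. Part (ii) now follows from Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
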